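# The Price of Causality in the Control Effort of a Relay Agent with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relay-explorer scheme of Xu et al., a relay agent must repeatedly approach the estimated positions of drifting explorers. This paper asks how much more control effort a causal relay needs than a clairvoyant one that knows those positions in advance. We consider worst-case positions, a prescribed service schedule, unsaturated inputs and no further constraints. The causal relay has $\kappa\ge1$ times the service radius of the clairvoyant one. For a controllable linear relay with independent outputs, observable at the service times, and with effort $\int\|u\|$, the best ratio over $T$ services is bounded if and only if the free dynamics are Lyapunov stable, for every fixed $\kappa$. For a chain of $r$ integrators with effort $\int\|u\|^p$ and $q=rp>1$, the best ratio has order $T^{(q-1)/k}$ when $2k-1<\kappa<2k+1$, and a bounded ratio takes a radius of order $\log T$. For these chains we also find the exact power law relating the two long-run effort rates, for $\kappa=1$ and every non-integer $\kappa$. For non-integer $\kappa$ and slow explorers, this law persists when both relays choose their service times under a metric temporal logic specification.

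## I. Introduction

Agents that navigate by dead reckoning need occasional position fixes. In the *relay-explorer* scheme [1], [2], one mobile relay agent delivers these fixes. Xu et al. [1] derive maximum dwell-time conditions for the explorers and encode them in *metric temporal logic* (MTL). They ask for the relay input of least total effort that satisfies the specification. Since each fix changes an explorer's estimated path, they replan after every service. Their guarantees concern correctness, stability and approximate consensus. They do not compare the resulting effort with the minimum, which depends on future disturbances.

We ask how close *any* causal controller can come to that minimum, and how much a larger service radius helps.

The closest earlier work is *convex body chasing* [3]–[6], which gives a constant ratio for a single integrator that pays for distance. Constant ratios are also known for higher-order dynamics with quadratic input costs and strongly convex or quadratic tracking costs [7], [8]. Those results do not cover a service constraint, which charges nothing inside a ball. Yi and Zhang [9] track a signal within a tolerance online, but count updates rather than effort. Lifshits and Setterqvist [10] compare causal and non-causal kinetic energy in a tube around a Wiener process, where the gap is a constant factor.

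This paper makes three contributions.

(a) For general linear relays with effort $\int\|u\|$ and equal radii, the best ratio has the order of the transient growth of the free dynamics. No fixed enlargement of the radius makes an unbounded ratio bounded (Theorem 1).

(b) For integrator chains, which include the horizontal dynamics of the quadrotor in [1], we give matching upper and lower bounds for $\kappa=1$ and all non-integer $\kappa$ (Theorem 4). The exponents are piecewise constant in $\kappa$. The controllers are deterministic, while the lower bounds allow randomization and any fixed preview.

(c) For non-integer $\kappa$ and slow explorers, choosing the service times freely does not change the long-run exponents (Theorem 5).

Several tools are borrowed. Giving the causal agent extra resources goes back to [11], and is used for body chasing in [12]. Fitting a polynomial on the longest consistent window comes from adaptive estimation [13]. Keeping a model until it is falsified, and counting the changes by packing, is related to [14].

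## II. Problem Formulation

### A. Agent Dynamics

The unit of time is one service slot. The relay agent has state $x\in\mathbb R^d$, position $y\in\mathbb R^z$ and dynamics
$$\dot x=A_0x+B_0u,\qquad y=C_0x,\qquad x(0)=0. \tag{1}$$
We assume that $(A_0,B_0)$ is controllable, $(e^{A_0},C_0)$ is observable and $C_0$ has rank $z$. The input is not saturated. Our main special case is the chain of $r$ integrators
$$y^{(r)}=u. \tag{2}$$

### B. Communication

Let $\hat y_i$ be the estimated position of explorer $i\in\{1,\dots,Q\}$. The dwell-time specification of [1] is
$$\phi_{\rm m}(\eta)=\bigwedge_{i}\Box\Diamond_{[0,n_i]}\big(\|y-\hat y_i\|\le\eta\big).$$
We impose it from time 1 on. It requires a visit to explorer $i$ among any $n_i+1$ consecutive integer times. We omit the additional practical constraints of [1], such as charging.

Until Theorem 5, we fix a schedule $i_1,i_2,\dots$ that meets these deadlines. The *request* $f_j$ is the estimated position of explorer $i_j$ just before time $j$. A trajectory has *radius* $\eta$ if $\|y(j)-f_j\|\le\eta$ for every $j$. Requests are arbitrary unless stated otherwise.

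The observers are deterministic between services, so $f_j$ is known at time $j-1$. More generally, fix a preview $N\ge1$. A *causal* controller chooses the input on $[j-1,j)$ from $f_1,\dots,f_{j+N-1}$ and a random seed.

### C. Control Effort

For $p\ge1$, define the effort and the effort rate
$$J(y;I)\triangleq\int_I\|u\|^p\,dt,\qquad \bar J(y)\triangleq\limsup_{T\to\infty}\frac{J(y;[0,T])}{T}.$$
The objective in [1] corresponds to $p=1$. A *benchmark* is any trajectory $g$ of radius 1. It may depend on all requests.

### D. Problem Statement

**Problem 1.** Determine the following infima over causal controllers of radius $\kappa\ge1$.

*Ratio:* $\rho_\kappa(T)$ is the infimum of those $\rho$ for which some controller satisfies $\mathbb E J(y;[0,T])\le\rho J(g;[0,T])$ for all $f_1,\dots,f_T$ and all benchmarks $g$.

*Rate:* $F_\kappa(\varepsilon)$ is the infimum of the worst-case value of $\mathbb E\bar J(y)$ over request sequences that have a benchmark with $\bar J(g)\le\varepsilon$.

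We consider large $T$ and small $\varepsilon$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the model, $p$, $\kappa$, $N$ and the fixed parameters $k,\delta,\nu$ below. They never depend on $T$, $\varepsilon$, the requests or the scales $S,H,\Lambda$.

For (2), we assume $q\triangleq rp>1$ and define, for integers $k\ge1$,
$$\beta_{2k-1}\triangleq1-\frac{q-1}{qk},\qquad \beta_{2k}\triangleq\frac{qk}{qk+q-1}.$$
Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

## III. Control Effort Analysis

This section treats general linear relays and then proves sharper lower bounds for integrator chains.

We use Sellke's theorem [6, Theorem 1.1]. In a $d$-dimensional normed space, let nonempty closed convex sets be revealed one at a time. One can choose a point in each set upon its arrival so that the total path length is at most $d$ times that of any path from the same starting point visiting the sets in order.

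**Theorem 1.** *Consider (1) with $p=1$, and let $G(T)\triangleq\max_{j=0,\dots,T}\|e^{jA_0}\|$. If $1\le\kappa<2$, then $\rho_\kappa(T)\asymp G(T)$. Moreover, there is $c>0$, depending only on the model, such that for every fixed $\kappa\ge1$,*
$$G(T)^{c/\kappa}\lesssim\rho_\kappa(T)\lesssim G(T).$$
*In particular, the ratio is bounded if and only if $\dot x=A_0x$ is Lyapunov stable.*

*Proof.* Let $\Phi=e^{A_0}$. By controllability, the least effort that realizes $x_j=\Phi x_{j-1}+v_j$ is comparable to $\|v_j\|$. We may therefore take the effort to be $\sum_j\|v_j\|$.

*Upper bound.* Write $\mathbb R^d=X_c\oplus X_h$, where $X_c$ is the invariant subspace for the eigenvalues of $\Phi$ of modulus one, and $X_h$ is that for the others. Use the coordinates $\xi_j=(\Phi^{-j}x_j^c,x_j^h)$ and the norm
$$\|\xi\|_*=\max_{0\le s\le T}\|\Phi^s\xi^c\|+\|\xi^h\|.$$
Service with radius 1 at time $j$ means that $\xi_j$ lies in a nonempty closed convex set $K_j$. Apply Sellke's theorem to $X_c,K_1,X_c,K_2,\dots$.

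The shortest path from $\xi_{j-1}$ to $\xi_j$ through $X_c$ has length
$$\max_{0\le s\le T}\|\Phi^{s-j}v_j^c\|+\|x_{j-1}^h\|+\|x_j^h\|\gtrsim\|v_j\|. \tag{3}$$
Thus the causal effort is at most a constant times the length of the chase. The Jordan form gives
$$\max_{|s|\le T}\|\Phi^s|_{X_c}\|+\sum_{s=0}^T\|\Phi^s|_{X_h}\|\lesssim G(T).$$
Hence, for a benchmark, the left sides of (3) sum to $\lesssim G(T)\sum_j\|v_j\|$. This proves the upper bound.

*Lower bound for $\kappa<2$.* Let $s\in\{0,\dots,T-1\}$ maximize $\|C_0\Phi^s\|$. By observability this maximum is $\gtrsim G(T)$. A single input at time 1, of size $\lesssim1/G(T)$, therefore gives an output $g$ with $\|g(j)\|\le1$ for $j\le T$ and equality at $j=s+1$.

Let $f_{s+1}=2g(s+1)$, and let all other requests be zero. A controller with finite ratio spends nothing while it sees only zero requests. It must then move a distance $2-\kappa$ within $N$ slots, at an effort $\gtrsim1$.

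*Lower bound for general $\kappa$.* Fix an integer $k$, and put $t^*=T-d$ and $\Lambda=G(t^*-1)^{1/k}$. For $1\le i\le k+1$, let $P_i$ be the least $s\ge0$ with $\|\Phi^s\|\ge\Lambda^{k+1-i}$. Then
$$t^*>P_1\ge\dots\ge P_{k+1}=0,\qquad \|\Phi^{P_i}\|=G(P_i)\asymp\Lambda^{k+1-i}.$$

For $i\le k$, apply an input $v^i$ at time $t^*-P_i$ along a top right singular vector of $\Phi^{P_i}$, scaled so that $\|\Phi^{P_i}v^i\|=1/\|C_0\|$. Its output $g_i$ has norm at most 1 at the integer times up to $t^*$. Choose the signs so that the vectors $\Phi^{P_i}v^i$ agree in sign in the coordinate with the largest total absolute value. Their sum then has norm at least $k/(d\|C_0\|)$.

Let $\theta_i=t^*-P_{i+1}$ and $f_j=\sum_{i\le k}g_i(j)\mathbf 1\{j\ge\theta_i\}$. From time $t^*$ on, $f=\sum_ig_i$. By observability we can choose $k\le\kappa/c$ so that
$$\max_{t^*\le j\le T}\|f_j\|\ge\kappa+1. \tag{4}$$

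At any time, at most one $g_i$ has started but is not yet included in $f$. Hence the sequence formed by the first $i$ terms of $f$ has the benchmark $g_1+\dots+g_i$. Its effort is $\lesssim\Lambda^{i-k-1}$, and is zero for $i=0$. For $i<k$, this sequence agrees with $f$ before time $\theta_{i+1}$.

Consequently, a controller with ratio $\rho$ spends nothing on $f$ up to time $\theta_1-N$. In the slots $\theta_i-N<j\le\theta_{i+1}-N$ (up to $T$ if $i=k$), it spends $\lesssim\rho\Lambda^{i-k-1}$ in expectation. These inputs are amplified up to time $T$ by at most $G(P_{i+1}+N+d)\lesssim\Lambda^{k-i}$. So the expected maximum of $\|y(j)\|$ over $t^*\le j\le T$ is $\lesssim\rho/\Lambda$. By (4) it is at least 1, and therefore $\rho\gtrsim\Lambda\gtrsim G(T)^{c/\kappa}$. ∎

For integrator chains we can make this construction sharp. The benchmark crosses its service ball while the request stands still, and each crossing is much faster than the previous one.

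**Theorem 2.** *Consider (2), an integer $k\ge1$ and $\nu>0$. Let $m_0=N+\lceil2/\nu\rceil$. The following bounds hold even if the requests stay within distance $2k+1$ of the origin and move by at most $\nu$ per slot.*

*(a) If $\kappa<2k+1$ and $\Lambda\triangleq\lfloor(T/4m_0)^{1/k}\rfloor\ge2$, then*
$$\rho_\kappa(T)\ge c\Big(\frac{2k+1-\kappa}{k}\Big)^p\Lambda^{q-1},$$
*where $c>0$ depends only on $r$ and $p$.*

*(b) If $\kappa<2k+1$, then $F_\kappa(\varepsilon)\gtrsim\varepsilon^{\beta_{2k}}$.*

*(c) If $\kappa<2k$, then $F_\kappa(\varepsilon)\gtrsim\varepsilon^{\beta_{2k-1}}$.*

*Proof.* We place the requests on a line and project the relay onto it. For an integer $\Lambda\ge2$, let $P_i=m_0\Lambda^{k-i}$. A *run of depth* $D\le k$ starts at the origin and has stages $i=0,\dots,D$, where stage $i$ lasts $2P_i$ slots:

- In the first $m_0$ slots, the request waits for $N$ slots and then moves to $2i+1$ at speed at most $\nu$. The benchmark rests at $2i$.
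- If $i<D$, the benchmark moves to $2i+2$ during the last $P_i$ slots along a rescaled copy of $\chi$. This takes effort $O(P_i^{1-q})$.

Afterwards both stand still. The whole run may be multiplied by a sign $\sigma$. Because of the waiting periods, a causal controller acts identically during stage $i$ for all depths $D\ge i$.

Consider a run of depth $k$. Let $J_i$ be the causal effort in stage $i$, and let $y^{\rm free}$ be the position that the relay would reach at the end by coasting from the start of the run. At most $4P_i$ slots remain when stage $i$ begins. Taylor's formula and Hölder's inequality give, with $C=C(r,p)$,
$$2k+1-\kappa\le\sigma y^{\rm free}+C\sum_{i=0}^k\big(P_i^{q-1}J_i\big)^{1/p}. \tag{5}$$

(a) Use one run with $\sigma=1$. It fits in the horizon, and $y^{\rm free}=0$. Applying a ratio $\rho$ to the run of depth $i$ gives $\mathbb EJ_0=0$ and $\mathbb EJ_i\le C'\rho P_{i-1}^{1-q}$ for $i\ge1$. By (5) and Jensen's inequality,
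$$2k+1-\kappa\le C''k(\rho\Lambda^{1-q})^{1/p},$$
where $C'$ and $C''$ depend only on $r$ and $p$.

(b) Use independent epochs of length $6P_0$. Each begins with a run with a uniform sign and an independent depth satisfying $\Pr(D\ge i)=\Lambda^{-i(q-1)}$ for $0\le i\le k$. In the last $P_0$ slots, multiply both the request and the benchmark by a rescaled copy of $1-\chi$, which returns them to the origin. For large $\Lambda$ this respects the speed limit.

The expected benchmark effort per epoch is $\lesssim(\Lambda P_0)^{1-q}$. Thus $\bar J(g)\lesssim\Lambda^{-(qk+q-1)}$ almost surely.

Condition on the seed and the earlier epochs. This determines $y^{\rm free}$, and one sign has $\sigma y^{\rm free}\le0$. For that sign, (5) yields an index $i$ with $J_i\gtrsim P_i^{1-q}$. That effort is incurred with conditional probability at least $\frac12\Lambda^{-i(q-1)}$. So the effort in the epoch dominates a bounded variable with conditional mean $\gtrsim P_0^{1-q}$. The strong law for bounded martingale differences gives $\bar J(y)\gtrsim\Lambda^{-qk}$ almost surely.

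By Fubini's theorem, both rate bounds hold for some fixed request sequence and almost every seed. Choosing $\Lambda\asymp\varepsilon^{-1/(qk+q-1)}$ so that $\bar J(g)\le\varepsilon$ proves (b).

(c) In stage $i$, let the request move to $2i$ and, if $i<D$, let the benchmark move to $2i+1$. Take $\Pr(D\ge i)=\Lambda^{-(i-1)(q-1)}$ for $1\le i\le k$.

The request now stays at zero throughout stage 0, so the sign remains hidden. Measure $y^{\rm free}$ from the start of stage 1. Then (5) holds with left side $2k-\kappa$ and the sum over $i\ge1$. The argument in (b) gives $\bar J(g)\lesssim\Lambda^{-qk}$ and $\bar J(y)\gtrsim\Lambda^{q-1-qk}$. Take $\Lambda\asymp\varepsilon^{-1/(qk)}$. ∎

**Remark 1.** The requests in Theorem 2 can be generated by the closed-loop explorers of [1]. Take one single-integrator explorer with goal 0, feedback gain $\gamma$ and disturbance $\omega$. Suppose it is served in every slot and receives no fixes from the goal region. Then
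$$f_{j+1}=e^{-\gamma}\Big(f_j+\int_{j-1}^j\omega\,dt\Big).$$
A continuous disturbance bounded by $2\nu+2(e^\gamma-1)(2k+1)$ suffices. This is below any given positive bound when $\nu$ and $\gamma$ are small.

## IV. Controller Synthesis with an Enlarged Service Radius

We now construct matching controllers for (2), using only preview $N=1$. A *polynomial* means an $\mathbb R^z$-valued polynomial of degree less than $r$. Extend $f$ and a benchmark $g$ by zero to nonpositive times, and write $\mu(I)=J(g;I)$. We use two elementary facts.

**(P1)** On an interval $I$ of length $L$, the Taylor polynomial $\pi$ of a trajectory $w$ at the left endpoint satisfies
$$\|(w-\pi)^{(s)}\|\le L^{-s}\big(L^{q-1}J(w;I)\big)^{1/p},\qquad 0\le s<r.$$

**(P2)** Suppose that a polynomial satisfies $\|\pi\|\le B$ at $L\ge r$ consecutive integers. At distance $h\le10L$ from this set,
$$\|\pi^{(s)}\|\le C_rBL^{-s}\quad(s\ge0),\qquad \|\pi\|\le B(1+C_rh/L).$$

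Fact (P1) follows from Hölder's inequality. Fact (P2) follows from Lagrange interpolation at $r$ nearly equally spaced nodes and integration of the derivative bound. Here and below, $C_r$ denotes constants depending only on $r$.

Fix $0<\delta\le1/(2r)$. A polynomial $\pi$ *fits* an interval if $\|\pi(j)-f_j\|\le1+\delta$ at every integer $j$ in it. By (P1),
$$\text{if no polynomial fits }I,\text{ then }\mu(I)\ge\delta^p|I|^{1-q}. \tag{6}$$

Algorithm 1 keeps a reference polynomial until it misses a request. It then blends toward a new reference, more slowly if that reference fits a longer past.

> **Algorithm 1.** Causal relay controller.
>
> **Inputs:** integers $k\ge1$, $S>r$ and $t_0$, and a polynomial $\pi_0$ that fits $(t_0-S,t_0]$.
>
> Set $\lambda=S^{1/k}$, $\ell_0=S$ and $y^0=\pi_0$. For $n=1,2,\dots$:
>
> 1. Let $t_n$ be the first integer after $t_{n-1}$ with $\|\pi_{n-1}(t_n)-f_{t_n}\|>1+2\delta$. Follow $y^{n-1}$ until time $t_n-1$.
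> 2. Let $\ell_n\le S$ be the largest integer such that some polynomial fits $(t_n-\ell_n,t_n]$. Let $\pi_n$ be such a polynomial.
> 3. Set $w_n=\max\{1,\delta\ell_n/\lambda\}$ and $\chi_n(t)=\chi((t-t_n+1)/w_n)$.
> 4. Set $y^n=(1-\chi_n)y^{n-1}+\chi_n\pi_n$.

The resulting trajectory is smooth and causal. Interpolation shows that $\ell_n\ge r$.

The left endpoints $a_n=t_n-\ell_n$ are nondecreasing. Otherwise $\pi_n$ would fit $(a_n,t_{n-1}]$, whose length lies strictly between $\ell_{n-1}$ and $S$. By construction,
$$\|\pi_n(j)-f_j\|\le1+2\delta\qquad\text{for integers }a_n<j<t_{n+1}. \tag{7}$$

**Lemma 1.** *There is $M=M(r,z,\delta)$ such that any interval of length $L$ contains at most $M$ update times $t_n$, $n\ge1$, with $\ell_n\ge L$. Moreover,*
$$\sum_{n\ge1:\ t'\le t_n\le t}\ell_n^{1-q}\lesssim\mu[t'-S,t]+(t-t'+S)S^{-q}. \tag{8}$$

*Proof.* The first claim is trivial for $L<4r$. Otherwise it suffices to count the updates with $\ell_n\ge L$ in an interval $I=[\tau,\tau+L/2]$. All their polynomials fit $(\tau-L/2,\tau]$. By (P2), they form a set of bounded diameter in the supremum norm on $I$.

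If $n<n'$ are two such updates, then $t_{n+1}\in I$. At that time $\pi_{n'}$ is within $1+\delta$ of the request, while $\pi_n$ is more than $1+2\delta$ away. So these polynomials are $\delta$-separated in a space of dimension $rz$, which bounds their number.

By the first claim, the updates with $\ell_n=S$ contribute at most a constant times the last term of (8).

For the other updates, no polynomial fits $I_n=[a_n,t_n]$, so (6) gives $\ell_n^{1-q}\lesssim\mu(I_n)$. Select disjoint intervals among these greedily, in order of increasing length. Every $I_n$ meets a selected $I_m$ with $\ell_m\le\ell_n$.

For fixed $m$ and an integer $h\ge0$, those meeting $I_m$ with $2^h\ell_m\le\ell_n<2^{h+1}\ell_m$ have their update times in an interval of length $3\cdot2^h\ell_m$. There are at most $3M$ of them. Since $q>1$, their total contribution over all $h$ is $\lesssim\ell_m^{1-q}\lesssim\mu(I_m)$. Summing over the selected intervals proves (8). ∎

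**Theorem 3.** *Algorithm 1 has radius at most $(2k-1)(1+C_r\delta)$. For every benchmark and all integers $t_0\le t'\le t$,*
$$J(y;[t',t])\lesssim S^{(q-1)/k}\big(\mu[t'-2S,t]+(t-t'+S)S^{-q}\big). \tag{9}$$

*Proof.* Fix a time $t$. Let $n$ be the last update with $t_n-1<t$, and let $m\le n$ be the last with $t_m-1+w_m\le t$. Either index is 0 if there is no such update. Call the updates $m<i\le n$ *pending*. Then $y(t)$ is a convex combination of $\pi_m(t),\dots,\pi_n(t)$.

A pending update has age $s_i=t-t_i+1\in(0,w_i)$. If $s_i\ge1$, then $w_i>1$, so
$$\ell_i>\lambda s_i/\delta,\qquad s_i<\lambda^{k-1}.$$
Divide these updates into the $k-1$ *bands* $\lambda^h\le s_i<\lambda^{h+1}$, $0\le h\le k-2$. Each band consists of consecutive indices and has at most $M$ members by Lemma 1. At most one pending update has $s_i<1$.

*Radius.* Let $t$ be an integer, so that every pending update lies in a band. Suppose band $h$ consists of $i_1,\dots,i_2$. All of $\pi_{i_1-1},\dots,\pi_{i_2}$ satisfy (7) at the integers in $(a_{i_2},t_{i_1})$. Also,
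$$a_{i_2}<t-\lambda^{h+1}/\delta,\qquad t_{i_1}-1>t-\lambda^{h+1}.$$
Thus there are at least $\lambda^{h+1}/(2\delta)\ge r$ such integers, and the last is within $\lambda^{h+1}$ of $t$. By (P2), any two of these polynomials differ at $t$ by at most $2(1+C_r\delta)$.

We have $\|\pi_n(t)-f_t\|\le1+2\delta$. Crossing at most $k-1$ bands shows that each of $\pi_m(t),\dots,\pi_n(t)$ is within $(2k-1)(1+C_r\delta)$ of $f_t$. By convexity, so is $y(t)$.

*Effort.* Let $\Delta_i=\pi_i-\pi_{i-1}$. On $[t_i-1,t_i-1+w_i]$ we claim that
$$\|\Delta_i^{(s)}\|\lesssim\Gamma_iw_i^{-s},\qquad
\Gamma_i=\begin{cases}1,&\ell_i>r,\\ 1+\mu[t_i-r,t_i]^{1/p},&\ell_i=r.\end{cases} \tag{10}$$
If $\ell_i>r$, apply (7) and (P2) at the $\ell_i-1$ integers in $(a_i,t_i)$.

If $\ell_i=r$, then $w_i=1$. Each of $\pi_{i-1}$ and $\pi_i$ satisfies (7) at $r$ consecutive integers of $[t_i-r,t_i]$. Comparing both with the Taylor polynomial of $g$ on that interval, by (P1) and (P2), proves (10).

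Unrolling step 4 gives
$$y=\pi_n-\sum_{i=m+1}^n\Delta_i\prod_{i'=i}^n(1-\chi_{i'}).$$
There are at most $Mk$ pending updates, and $\Gamma_i>1$ only when $w_i$ has its least possible value 1. Leibniz's rule therefore gives, almost everywhere,
$$\|y^{(r)}\|^p\lesssim\sum_{i\text{ pending}}\Gamma_i^pw_i^{-q}. \tag{11}$$
Update $i$ is pending for a time at most $w_i$, and $w_i^{1-q}\lesssim\lambda^{q-1}\ell_i^{1-q}$. Only updates with $t'-S\le t_i\le t$ contribute on $[t',t]$. The intervals $[t_i-r,t_i]$ have bounded overlap. Integrating (11) and applying (8) proves (9). ∎

We can now solve Problem 1 for integrator chains.

**Theorem 4.** *Consider (2) with $q=rp>1$.*

*(a) If $k\ge1$ is an integer and $2k-1<\kappa<2k+1$, or if $\kappa=k=1$, then $\rho_\kappa(T)\asymp T^{(q-1)/k}$.*

*(b) If $\kappa=1$, or if $\kappa>1$ is not an integer, then $F_\kappa(\varepsilon)\asymp\varepsilon^{\beta_{\lfloor\kappa\rfloor}}$.*

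*(c) There is a constant $C$ such that $\rho_{C\log T}(T)\le C$. If $\kappa(T)=o(\log T)$, then $\rho_{\kappa(T)}(T)\to\infty$.*

*Proof.* All lower bounds follow from Theorem 2, with $k=\lceil\kappa(T)\rceil$ for (c). For the upper bounds, take $\delta$ small enough in terms of $\kappa$ and $r$ in (a) and (b), and $\delta=1/(2r)$ in (c).

*Step 1: $\kappa>2k-1$.* Run Algorithm 1 with $t_0=0$ and $\pi_0=0$. For (a), take $S=T$. If no update occurs, the effort is zero. Otherwise $\|g(t_1)\|>2\delta$, and (P1) gives $\mu[0,T]\gtrsim T^{1-q}$. This absorbs the last term of (9) and gives the ratio $T^{(q-1)/k}$.

Taking instead $S=\lceil\varepsilon^{-1/q}\rceil$ gives $\bar J(y)\lesssim\varepsilon^{\beta_{2k-1}}$.

*Step 2: logarithmic radius.* Use the same references with $S=T$, but set $w_n=\ell_n/r$ and $y=\sum_n\chi_n\Delta_n$. Estimate (10) still holds.

By Lemma 1, at any time at most $2M$ unfinished transitions have $w_n\in[2^h,2^{h+1})$. So there are $O(\log T)$ unfinished transitions. At integer times they all have $\Gamma_n=1$, and the radius is $O(\log T)$.

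Summing over the dyadic ranges gives (11), with the sum over unfinished transitions and a constant independent of $T$. By (8) and the absorption in Step 1, $J(y;[0,T])\le C\mu[0,T]$. This proves (c).

*Step 3: joining blocks.* Let $H>r$ be an integer. Suppose that for each $\tau\in\{-H,0,H,\dots\}$ we have a causal trajectory $Y_\tau$ on $[\tau,\tau+2H]$ of radius $\kappa$. Its initial state is arbitrary, except that $Y_{-H}=0$ on $[-H,0]$. On $[\tau,\tau+H]$, set
$$y=Y_{\tau-H}+\chi\Big(\frac{t-\tau}H\Big)W,\qquad W=Y_\tau-Y_{\tau-H}.$$
This trajectory is causal, starts at rest and has radius $\kappa$ by convexity.

Since $\|W\|\le2\kappa$ at integer times, (P1) and (P2) give
$$\|W^{(s)}\|\lesssim H^{-s}\big(1+(H^{q-1}J(W))^{1/p}\big),\qquad s<r.$$
Hence, with all efforts taken on $[\tau,\tau+H]$,
$$J(y)\lesssim J(Y_{\tau-H})+J(Y_\tau)+H^{1-q}. \tag{12}$$

*Step 4: $\kappa>2k$.* Let $S=\lceil H/\delta\rceil$. If no polynomial fits $(\tau-S,\tau]$, let $Y_\tau$ be the restriction of Algorithm 1 run from time 0.

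Otherwise choose such a polynomial, taking zero when $\tau\le0$. Add a constant to it to obtain $\bar\pi$ with $\bar\pi(\tau)=f_\tau$. Every polynomial $\pi$ that fits $(\tau-S,\tau]$ has $\|\bar\pi(\tau)-\pi(\tau)\|\le1+\delta$. By (P2), the derivative of $\bar\pi-\pi$ is at most $C_r/S$ on the block. Therefore
$$\|\bar\pi-\pi\|\le1+C_r\delta\quad\text{on }[\tau,\tau+2H]. \tag{13}$$

Let $Y_\tau=\bar\pi$ as long as some polynomial fits $(\tau-S,j]$, where $j$ is the next service time. By (13), the radius is at most $2+C_r\delta$ during this period.

If fitting first fails at $j$, choose $\pi_0$ that fits $(\tau-S,j-1]$. Run Algorithm 1 from $t_0=j-1$ and add $\bar\pi-\pi_0$ to its output. This continues $Y_\tau$ smoothly, and the added polynomial needs no input. By Theorem 3 and (13), the radius is at most $2k(1+C_r\delta)\le\kappa$.

In both cases, effort is spent only if no polynomial fits $(\tau-S,\tau+2H]$. Then (6) absorbs the last term of (9), so
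$$J(Y_\tau;[\tau,\tau+2H])\lesssim S^{(q-1)/k}\mu[\tau-2S,\tau+2H].$$
These intervals have bounded overlap, and (12) gives
$$\bar J(y)\lesssim H^{(q-1)/k}\varepsilon+H^{-q}.$$
The choice $H\asymp\varepsilon^{-k/(qk+q-1)}$ yields $\varepsilon^{\beta_{2k}}$.

*Step 5: $\kappa=1$.* Let $\pi$ minimize $\max\|\pi(j)-f_j\|$ over the integers in $(\tau-H,\tau]$. Put $e=(H^{q-1}\mu[\tau-H,\tau+2H])^{1/p}$. Comparing $\pi$ with the Taylor polynomial of $g$ by (P1) and (P2) shows that the curve $g-\pi$ has length $\lesssim1+e$ on $[\tau,\tau+2H]$. For $r=1$, this follows directly from Hölder's inequality.

Apply Sellke's theorem to the unit balls centered at $f_j-\pi(j)$, starting from $\xi_\tau=f_\tau-\pi(\tau)$. This gives points $\xi_j$ with $\sum_j\|\xi_j-\xi_{j-1}\|\lesssim1+e$. The trajectory
$$Y_\tau(t)=\pi(t)+\xi_\tau+\sum_{\tau<j\le\tau+2H}(\xi_j-\xi_{j-1})\chi(t-j+1)$$
has radius 1 and effort $\lesssim1+e^p$. By (12), $\bar J(y)\lesssim H^{-1}+H^{q-1}\varepsilon$. Taking $H\asymp\varepsilon^{-1/q}$ gives $\varepsilon^{1/q}=\varepsilon^{\beta_1}$.

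For (a), use a single chase on $[0,T]$ with $\pi=0$. The curve $g$ has length at most $(T^{q-1}\mu[0,T])^{1/p}$, so the ratio is $\lesssim T^{q-1}$. ∎

Finally, we let both relays choose their service times. The estimated positions are treated as given sequences, the same for both relays.

**Theorem 5.** *Consider (2) with $q>1$, a non-integer $\kappa>1$, and $Q\le1+\min_in_i$. There is $\nu>0$ with the following property. Let the estimated positions range over all sequences that move by at most $\nu$ per slot. Require only $\phi_{\rm m}(\kappa)$ of the causal relay and $\phi_{\rm m}(1)$ of the benchmark. Then the optimal worst-case causal rate, for benchmark rate at most $\varepsilon$, is $\asymp\varepsilon^{\beta_{\lfloor\kappa\rfloor}}$. The constants may also depend on the $n_i$.*

*Proof.* Let $\bar n=1+\max_in_i$, $L=\lceil2r^2\bar n/\delta\rceil$ and $\nu=\delta/L$. Suppose a trajectory $w$ satisfies $\phi_{\rm m}(\eta)$. Fix an explorer $i$ and a time $j>L$.

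On $I=[j-L,j]$, let $\pi$ be the Taylor polynomial of $w$, with error $e\lesssim J(w;I)^{1/p}$. Put $B=\sup_I\|\pi-\hat y_i(j)\|$. Every point of $I$ is within $\bar n$ of a visit to explorer $i$ in $I$. At such a visit, $\|\pi-\hat y_i(j)\|\le\eta+\delta+e$.

Markov's polynomial inequality gives $\|\pi'\|\le2r^2B/L$ on $I$. Hence $B\le\eta+\delta+e+\delta B$, and
$$\|w(j)-\hat y_i(j)\|\le\eta'+3e,\qquad\eta'\triangleq\frac{\eta+\delta}{1-\delta}.$$

Now fix the round-robin schedule, which meets all deadlines. Add to $w$ a fixed smooth bump supported in $(j-\frac12,j+\frac12)$, multiplied by the shortest vector that brings $w(j)$ within $\eta'$ of $f_j$. For $j>L$, this costs $\lesssim J(w;[j-L,j])$. The modified trajectory thus follows the schedule with radius $\eta'$ and has rate $\lesssim\bar J(w)$. It is causal if $w$ is.

For the upper bound, apply this modification to the benchmark and use Theorem 4(b) with radius ratio $\kappa(1-\delta)/(1+\delta)$.

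For the lower bound, let all explorers follow the slow requests of Theorem 2, and apply the modification to the causal relay. Its radius becomes $(\kappa+\delta)/(1-\delta)$.

For small $\delta$, both numbers lie in $(\lfloor\kappa\rfloor,\lfloor\kappa\rfloor+1)$, so both bounds have exponent $\beta_{\lfloor\kappa\rfloor}$. ∎

## V. Application to the Quadrotor Relay

In the linearized quadrotor of [1], angular velocity commands drive the tilt, and the tilt drives the horizontal acceleration. At fixed altitude this is (2) with $r=3$, up to scaling. Table I lists the orders given by Theorem 4 for $p=1$.

**Table I.** Optimal worst-case orders for the quadrotor at fixed altitude.

| Radius ratio $\kappa$ | Ratio $\rho_\kappa(T)$ | Rate $F_\kappa(\varepsilon)$ |
|---|---|---|
| $[1,2)$ | $T^2$ | $\varepsilon^{1/3}$ |
| $(2,3)$ | $T^2$ | $\varepsilon^{3/5}$ |
| $(3,4)$ | $T$ | $\varepsilon^{2/3}$ |
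| $(4,5)$ | $T$ | $\varepsilon^{3/4}$ |
| $(5,6)$ | $T^{2/3}$ | $\varepsilon^{7/9}$ |

With equal radii, the causal rate can be forced up to the cube root of the clairvoyant rate. Enlarging the radius by a factor less than two does not improve this exponent.

**Receding-horizon control.** Minimizing effort over a finite horizon, as in [1], makes the relay coast whenever coasting meets all visible requests. Under a prescribed schedule, any controller with this property has ratio $\gtrsim T^{q-1}$ for every fixed $\kappa$.

To see this, move the request and the benchmark together from 0 to $\kappa$ in time $T/2$, at effort $\lesssim T^{1-q}$. Wait $N$ slots, and then move only the request to $\kappa+1$. The relay has remained at the origin and must now move a unit distance in bounded time. For the quadrotor with $3<\kappa<5$, such a controller has ratio $\gtrsim T^2$, whereas Algorithm 1 achieves order $T$.

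**Sampled inputs.** The orders are unchanged if the inputs must be constant on each of a fixed number, at least $r$, of equal sampling periods per slot. Given a trajectory, consider the polynomial through its last $r$ service positions. During slot $j$, steer from the previous such polynomial to the current one. Their difference is a translate of a fixed polynomial times the $r$-th difference of the positions. This reproduces all service positions causally, at effort $\lesssim J(y;[j-r,j])$ in slot $j$.

## VI. Conclusion

We determined how much worst-case effort a relay agent loses by not knowing the explorers' future estimates. For the linear relays (1) with $p=1$, the loss is a bounded factor exactly when the free dynamics are Lyapunov stable. For integrator chains with $rp>1$, we found the exact exponents and controllers that attain them.

At the jump points, namely integers $\kappa\ge2$ for the rate and odd integers $\kappa\ge3$ for the ratio, our results only place the answer between the two neighboring orders. The constants have not been optimized. Input saturation and charging constraints remain to be treated.
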